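\documentclass[12pt]{article}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[british]{babel}
\usepackage{appendix}

\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\hfill$\square$\par\medskip}

\newcommand{\bfzeta}{\boldsymbol{\zeta}}
\def\bfA{\mathbf{A}}
\def\bfs{\mathbf{s}}
\def\bfu{\mathbf{u}}
\def\bfU{\mathbf{U}}
\def\bfv{\mathbf{v}}
\def\bfV{\mathbf{V}}
\def\bfw{\mathbf{w}}
\newcommand{\bfzero}{\mathbf{0}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\providecommand{\keywords}[1]{{\small\noindent\textbf{\textit{Keywords---}} #1}}

\title{Identification of latent sender and receiver positions\\ from a single linear dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
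In a latent space dynamic network actor model, the choice of a receiver depends on inner products between sender and receiver positions in $\RR^D$. Caimo and Gollini showed that, for at least $2D+2$ actors in general position, the choice probabilities determine the positions up to a change of basis and a translation of the receivers. The difficulty is that actors cannot select themselves, so that no two senders compare the same receivers. The existing proof builds a transformation for every set of $D+1$ actors and then shows that all these transformations coincide. We give a shorter proof of the full result. Listing the receiver positions of two competing configurations side by side gives at least $2D+2$ points in $\RR^{2D}$, and one affine dependence among them supplies all the missing comparisons that are needed. The same proof works under a weaker assumption on the senders. We also show that the bound $2D+2$ cannot be lowered in any dimension.
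\end{abstract}

\keywords{affine dependence; dynamic network actor models; factor analysis; identifiability; latent space models}

\section{Introduction}
\label{sec:intro}

Dynamic network actor models (DyNAMs) \citep{sta:blo17} describe the receiver of a relational event as the outcome of a multinomial choice made by its sender. \citet{cai:gol26} add to this choice an inner product of latent positions, of the kind used in bilinear network models \citep{hof05}, and relate summaries of the positions to the activity of the actors. Their choice of summaries rests on their Proposition~1, which describes all the configurations that share the same choice probabilities. When every sender faces the same alternatives, such a description follows from a standard change-of-basis argument, familiar from work on softmax models (\citealp{roe:met:kin21}; \citealp[Theorem~2.2]{nie25}; \citealp[Proposition~B.4]{lee:kon26}). In a DyNAM, however, each sender is missing from its own set of alternatives, and the diagonal of the matrix of inner products plays no part in the likelihood.

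In factor analysis, a similar problem arises because the error variances mask the diagonal of a low-rank matrix. \citet[Theorem~5.1]{and:rub56} recover each diagonal entry from a vanishing minor built on two disjoint sets of other variables, and recent criteria for sparse models also work with minors \citep{stu25}. The proof of \citet{cai:gol26}, which they present as an adaptation of that of Anderson and Rubin, compares the senders outside a set of actors with the receivers inside it, and then lets the set vary. Both approaches choose different blocks of the matrix to deal with different actors. We show that one linear dependence can take the place of all these blocks.

This note makes two contributions. After recalling the model in Section~\ref{sec:model}, we give in Section~\ref{sec:ident} a short and self-contained proof of the identification result, with its original assumptions and conclusion. The proof also explains the assumptions: the one on the senders can be relaxed, whereas the one on the number of actors cannot. Section~\ref{sec:discussion} discusses these points, and Appendix~\ref{app:sharp} constructs a counterexample with $2D+1$ actors for every $D$.

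\section{The model}
\label{sec:model}

\subsection{Receiver choice}

Each actor $i$ in $\calA=\{1,\dots,n\}$ has a sender position $\bfu_i$ and a receiver position $\bfv_i$ in $\RR^D$, with $D\ge1$. We write $(\bfU,\bfV)$ for the whole configuration. At time $t$, sender $i$ chooses $j\neq i$ with probability
\[
p_{ij}(t)=\frac{\exp\{\bfzeta^\top\bfs(i,j;t)+\bfu_i^\top\bfv_j\}}
{\sum_{k\neq i}\exp\{\bfzeta^\top\bfs(i,k;t)+\bfu_i^\top\bfv_k\}},
\]
where $\bfs(i,j;t)$ are observed statistics and their coefficients $\bfzeta$ are held fixed. Taking log-odds between two receivers shows that $(\bfU,\bfV)$ and $(\bfU',\bfV')$ give the same probabilities exactly when
\begin{equation}
\label{eq:same}
\bfu_i'^\top(\bfv_j'-\bfv_k')=\bfu_i^\top(\bfv_j-\bfv_k)
\qquad\text{for all } i\in\calA \text{ and } j,k\in\calA\setminus\{i\}.
\end{equation}

\subsection{Transformations of the latent positions}

We denote by $\calG$ the group of transformations
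\begin{equation}
\label{eq:group}
\bfu_i'=\bfA\bfu_i,\qquad \bfv_j'=\bfA^{-\top}(\bfv_j+\bfw),\qquad i,j\in\calA,
\end{equation}
with $\bfA\in\RR^{D\times D}$ invertible and $\bfw\in\RR^D$. Recall that points $\bfv_j$, $j\in J$, are \emph{affinely independent} if $\sum_{j\in J}c_j=0$ and $\sum_{j\in J}c_j\bfv_j=\bfzero$ hold together only when every $c_j$ is zero. For $D+1$ points in $\RR^D$, this is the same as saying that their differences span $\RR^D$.

\section{Identification of the latent positions}
\label{sec:ident}

\subsection{Statement and proof}

The following is Proposition~1 of \citet{cai:gol26}. It places no rank or independence assumption on the second configuration.

\begin{proposition}
\label{prop:ident}
Let $n\ge2D+2$, and let $(\bfU,\bfV)$ be a configuration in which every $D$ sender positions are linearly independent and every $D+1$ receiver positions are affinely independent. A configuration $(\bfU',\bfV')$ in $\RR^D$ satisfies \eqref{eq:same} if and only if it is the image of $(\bfU,\bfV)$ under an element of $\calG$.
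\end{proposition}

\begin{proof}
\textit{``If'' part.} Under \eqref{eq:group}, for all $i,j,k$,
\[
\bfu_i'^\top(\bfv_j'-\bfv_k')=\bfu_i^\top\bfA^\top\bfA^{-\top}(\bfv_j-\bfv_k)=\bfu_i^\top(\bfv_j-\bfv_k).
\]

\noindent
\textit{``Only if'' part.} The $n\ge2D+2$ vectors $(1,\bfv_j,\bfv_j')\in\RR^{2D+1}$ are linearly dependent, so there are numbers $c_1,\dots,c_n$, not all zero, with
\begin{equation}
\label{eq:dep}
\sum_jc_j=0,\qquad \sum_jc_j\bfv_j=\bfzero,\qquad \sum_jc_j\bfv_j'=\bfzero.
\end{equation}
More than $D+1$ of the $c_j$ are non-zero, because every $D+1$ of the $\bfv_j$ are affinely independent. Label the actors so that $c_1,\dots,c_D\neq0$. For $i\le D$, Equation~\eqref{eq:dep} gives
\[
\sum_jc_j\bigl\{\bfu_i'^\top(\bfv_j'-\bfv_n')-\bfu_i^\top(\bfv_j-\bfv_n)\bigr\}=0.
\]
By \eqref{eq:same}, the expression in braces is zero for $j\neq i$. Since $c_i\neq0$, it is zero for $j=i$ as well. Hence
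\begin{equation}
\label{eq:full}
\bfu_i'^\top(\bfv_j'-\bfv_n')=\bfu_i^\top(\bfv_j-\bfv_n)
\qquad\text{for } i\le D \text{ and all } j\in\calA.
\end{equation}

As $\bfu_1,\dots,\bfu_D$ form a basis, we can define $\bfA$ by $\bfA\bfu_i=\bfu_i'$ for $i\le D$, and \eqref{eq:full} becomes
\[
\bfA^\top(\bfv_j'-\bfv_n')=\bfv_j-\bfv_n\qquad\text{for all } j\in\calA.
\]
The right-hand sides span $\RR^D$, so $\bfA$ is invertible, and $\bfv_j'=\bfA^{-\top}(\bfv_j+\bfw)$ with $\bfw=\bfA^\top\bfv_n'-\bfv_n$.

Finally, for any actor $i$, substituting this into \eqref{eq:same} gives $(\bfA^{-1}\bfu_i'-\bfu_i)^\top(\bfv_j-\bfv_k)=0$ for all $j,k\neq i$. These differences span $\RR^D$, since $n-1\ge D+1$, and so $\bfu_i'=\bfA\bfu_i$.
\end{proof}

\subsection{Comparison with earlier proofs}
\label{sec:comparison}

The last two paragraphs of the proof are the usual change-of-basis argument mentioned in Section~\ref{sec:intro}, which would be needed even if actors could select themselves. The whole cost of the missing diagonal is the passage from \eqref{eq:dep} to \eqref{eq:full}.

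In place of this passage, \citet{cai:gol26} associate two matrices of receiver differences with each set $J$ of $D+1$ actors. They prove that the primed matrix is invertible and obtain a map $\bfA_J$ for the senders outside $J$. They then show that $\bfA_J$ is unchanged when one member of $J$ is exchanged, and join any two sets by a chain of exchanges. The proof above defines only one matrix, so there are no local maps to construct or to reconcile.

One could also follow \citet{and:rub56} more literally. For each actor, this means choosing disjoint sets of $D$ other senders and $D+1$ other receivers, forming a singular matrix of order $D+1$ for each configuration, and checking that the cofactor of the unknown entry is non-zero. The change-of-basis argument then follows. Our proof uses no determinants and no disjoint sets. It recovers only $D$ of the missing entries, all from the same relation, whose existence is a matter of counting dimensions.

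The device has precedents in other uniqueness problems. Pooling two competing representations and studying the support of a linear dependence is the basis of the spark criterion for sparse representations \citep{don:ela03}, and a related pooling underlies the generalisation of Kruskal's theorem by \citet{lov:pet23}. Our contribution is its use to fill in the missing comparisons in \eqref{eq:full}, which we have not seen elsewhere.

\section{Discussion}
\label{sec:discussion}

We have derived the identification of the latent positions from one dependence among the paired receiver positions $(\bfv_j,\bfv_j')$. The assumption on the senders is used only to find a basis among the actors with $c_i\neq0$. There are at least $D+2$ such actors, and any $D$ of them may be labelled first. Proposition~\ref{prop:ident} therefore remains true, with the same proof, if the assumption on the senders is weakened to the requirement that \emph{every $D+2$ sender positions span $\RR^D$}. For example, two actors may have no latent preferences at all, $\bfu_i=\bfzero$, provided that every $D$ of the other sender positions are linearly independent.

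The bound on $n$ also has a direct meaning: $2D+2$ is the smallest number of points in $\RR^{2D}$ that must be affinely dependent. With one actor fewer, the paired positions can be the vertices of a simplex. Each vertex then admits an affine function that is non-zero there and vanishes at all the others, which is precisely the kind of discrepancy that \eqref{eq:same} cannot detect. Appendix~\ref{app:sharp} turns this observation into a counterexample.

Two limitations should be noted. As in the original result, the coefficients $\bfzeta$ are held fixed. In addition, the counterexample concerns identification of every configuration that meets the independence assumptions. It does not determine how many actors are needed to identify almost every configuration, a question studied for factor analysis by \citet{bek:ten97}.

\begin{appendices}

\section{Sharpness of the bound on the number of actors}
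\label{app:sharp}

This appendix is not used in the proof of Proposition~\ref{prop:ident}.

\begin{proposition}
\label{prop:sharp}
Let $D\ge1$ and $n=2D+1$. There are configurations $(\bfU,\bfV)$ and $(\bfU',\bfV')$ such that the first meets both independence assumptions of Proposition~\ref{prop:ident} and \eqref{eq:same} holds, but no element of $\calG$ maps one to the other.
\end{proposition}

\begin{proof}
For $i\in\calA$, let $\ell_i(x)=\sum_{m=0}^{2D}b_{i,m}x^m$ be the Lagrange polynomial with $\ell_i(i)=1$ and $\ell_i(j)=0$ for $j\in\calA\setminus\{i\}$. Set
\begin{align*}
\bfu_i&=(b_{i,1},\dots,b_{i,D})^\top, & \bfv_j&=(j,\dots,j^D)^\top,\\
\bfu_i'&=-(b_{i,D+1},\dots,b_{i,2D})^\top, & \bfv_j'&=(j^{D+1},\dots,j^{2D})^\top.
\end{align*}
Then, for all $i,j,k$,
\begin{equation}
\label{eq:lagrange}
\bfu_i^\top(\bfv_j-\bfv_k)-\bfu_i'^\top(\bfv_j'-\bfv_k')=\ell_i(j)-\ell_i(k).
\end{equation}
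This is zero for $j,k\neq i$, so \eqref{eq:same} holds. It equals one for $j=i\neq k$, whereas for two configurations related by $\calG$ the left-hand side is zero for all $i,j,k$.

Every $D+1$ of the $\bfv_j$ are affinely independent, because the corresponding vectors $(1,j,\dots,j^D)$ form an invertible Vandermonde matrix. For the senders, suppose that $\sum_{i\in I}\alpha_i\bfu_i=\bfzero$ for a set $I$ of $D$ actors. The polynomial $q=\sum_{i\in I}\alpha_i\ell_i$ has no terms of degrees $1,\dots,D$, so its derivative is $x^Dh(x)$ for a polynomial $h$ of degree at most $D-1$. Since $q$ vanishes at the $D+1$ positive integers in $\calA\setminus I$, Rolle's theorem gives $D$ distinct positive zeros of $h$. Thus $h=0$, so $q$ is constant and therefore zero. It follows that $\alpha_i=q(i)=0$ for every $i\in I$.
\end{proof}

Dividing the terms of one identity between two representations is also how \citet{der13} shows that Kruskal's inequality is sharp. With $D=1$, our construction gives sender positions $(-5/2,4,-3/2)$ with receiver positions $(1,2,3)$, and sender positions $(-1/2,1,-1/2)$ with receiver positions $(1,4,9)$.

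The failure extends to the self-affinity $r_i=\bfu_i^\top(\bfv_i-\bar\bfv)$ of \citet{cai:gol26}, where $\bar\bfv$ is the mean receiver position. Taking $j=i$ in \eqref{eq:lagrange} and averaging over $k$ gives $r_i-r_i'=1-1/n$ for every actor, although the two configurations have the same choice probabilities.

\end{appendices}

\end{document}
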